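# THE LIMITS OF LINEAR SCALARIZATION FOR SHIFT-INVARIANT CLASSES OF UNCERTAIN CONVEX MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex Pareto problems with countably many scenarios whose data range over a closed shift-invariant space of bounded sequences containing the constants. We ask when all their weakly efficient solutions can be obtained from summable weights and Banach–Mazur limits, as proposed by Gutiérrez and Hernández. We prove that if this is possible, even just for quadratic problems in one variable, then the data are slowly varying or periodic, up to errors that tend to zero in Banach density. This conclusion is sharp. For any prescribed rate of decay, we construct a space on which summable weights alone suffice, although the density of the errors does not decay at that rate. For spaces closed under pointwise maxima, we obtain an exact characterization. Finally, we apply the results to almost periodic and stationary random data.

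**Key words.** uncertainty, multiobjective optimization, weakly efficient solution, linear scalarization, Banach–Mazur limit, periodic uncertainty, Riesz product

**MSC codes.** 90C29, 90C17, 46B45, 42A55

## 1. Introduction.

The vector approach to an uncertain optimization problem compares two decisions through their objective values in all scenarios at once. If the problem is convex and has finitely many scenarios, its weakly efficient solutions are exactly the minimizers of weighted sums. With infinitely many scenarios, separation still provides a multiplier (see [10]), but it is only a finitely additive measure. It is therefore of interest to know when more concrete multipliers are enough.

Engau [3] showed that the usual weighted sum characterization of proper efficiency fails for infinitely many criteria. Engau and Sigler [4] obtained sufficient efficiency conditions for uncertain problems by means of summable weights. Recently, Gutiérrez and Hernández [9] showed that these conditions are not necessary, and they added to the weighted sum a term built from Banach–Mazur limits. They stated that the enlarged family yields all weakly efficient solutions of convex problems [9, Theorem 4.12]. They also showed that weights alone suffice for periodic uncertainty [9, Corollary 4.14 and Theorem 5.1].

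The periodic results are correct, but the general statement is not (see Example 3.3). In this paper, we study how far the periodic results can be extended, with or without the limit term. We work with the Pareto order and with classes of data that share the basic features of the sequences of a fixed period: they are closed linear subspaces of $\ell_\infty$, they contain the constants, and they are invariant under the shift.

There are two main contributions. First, if the scalarizations of [9] suffice on such a class, then its elements are slowly varying or have a common period, up to errors that tend to zero in Banach density (Theorem 4.3). If weights alone suffice, the second alternative holds. These conditions are necessary but not sufficient. Second, the errors cannot be required to tend to zero in the usual sense, and their density obeys no universal rate (Theorem 4.6). In particular, weighted sums suffice on some classes whose elements are not even asymptotically periodic. This cannot happen for classes closed under pointwise maxima, where we give an exact characterization (Theorem 4.5).

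The first result rests on Rodé's boundary theorem [14]. The principle that norm separability restricts the dynamics of an orbit appears in [6]. For the second result, the closest work we know is that of Daws, Haydon, Schlumprecht, and White [2]. They constructed shift-invariant spaces of two-sided sequences on which limits of coordinate functionals are multiples of coordinate functionals. A similar property of Riesz products is classical [1, 8]. It does not settle our problem, since the resulting coordinates may have negative indices, which are not scenarios. We overcome this by conditioning a Riesz product on the values of infinitely many lacunary power series. The Fourier integral used for this purpose comes from Malliavin's work on spectral synthesis [12]. The concentration of Riesz products near level sets of lacunary polynomials was used by Lev and Olevskii [11].

Section 2 fixes the notation and recalls two tools. In section 3, we introduce complete classes of data and a family of test problems. Section 4 contains the main results, and section 5 applies them to almost periodic and stationary random uncertainty.

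## 2. Preliminaries.

Throughout, $\mathbb N=\{1,2,\dots\}$, $\ell_\infty=\ell_1^*$ is the space of bounded real sequences, $\mathbf 1=(1,1,\dots)$, and $S$ is the shift $(Su)_k=u_{k+1}$. On bounded subsets of $\ell_\infty$, the weak\* topology is that of pointwise convergence. A *mean* is a positive linear functional $\lambda$ on $\ell_\infty$ with $\lambda(\mathbf 1)=1$. A *Banach–Mazur limit* is a mean $\operatorname{Lim}$ with $\operatorname{Lim}\circ S=\operatorname{Lim}$. The set of these limits is denoted by $\mathbb L$.

By a *convex problem* we mean the uncertain Pareto problem

$$\text{(UP)}\qquad \text{Minimize } (f_1(x,k),\dots,f_m(x,k))\ \text{ subject to } x\in X,$$

where $k\in\mathbb N$ is the scenario, $X$ is a nonempty convex subset of a real linear space, each $f_i(\cdot,k)$ is convex, and each trajectory $f_i^x:=(f_i(x,k))_k$ is bounded. We write $f^x=(f_1^x,\dots,f_m^x)$ and denote the positive cone of $\ell_\infty^m$ by $P$.

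As in [9], a point $x_0\in X$ is

- *weakly efficient* if no $x\in X$ satisfies $f^{x_0}-f^x\in\operatorname{int}P$;
- *strict efficient* if no $x\in X\setminus\{x_0\}$ satisfies $f^{x_0}-f^x\in P$;
- *minmax robust*, in the case $m=1$, if it minimizes $\sup_kf(\cdot,k)$.

A *Banach–Mazur scalarization* is a function

$$\Phi(x)=\sum_{i=1}^m\Big(\sum_{k=1}^\infty\xi_k^if_i(x,k)+\alpha_i\operatorname{Lim}^i(f_i^x)\Big),$$

where $\xi^i\in\ell_1$ and $\alpha_i\in\mathbb R$ are nonnegative and not all zero, and $\operatorname{Lim}^i\in\mathbb L$. These are the functions $\Phi_{\lambda_3}$ of [9, Theorem 4.7]. If all $\alpha_i$ vanish, we call $\Phi$ a *weighted sum*. Every minimizer of $\Phi$ is weakly efficient.

A sequence $y\in\ell_\infty$ is *negligible* if

$$\lim_{L\to\infty}\ \sup_{n\ge0}\frac1L\sum_{k=n+1}^{n+L}|y_k|=0.$$

Equivalently, $\{k:|y_k|>\varepsilon\}$ has Banach density zero for every $\varepsilon>0$. The spaces of slowly varying and eventually periodic sequences are

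$$\mathrm{SV}:=\{u\in\ell_\infty:Su-u\in c_0\},\qquad \Pi_{q,p}:=\{u\in\ell_\infty:S^{q+p}u=S^qu\}\quad(q\ge0,\ p\ge1).$$

**THEOREM 2.1** (Rodé [14]; see also [5, 7]). *Let $Z$ be a real Banach space, $K\subseteq Z^*$ a weak\* compact convex set, and $B\subseteq K$ a norm separable set. If every element of $Z$ attains its maximum over $K$ at a point of $B$, then $K$ is the norm closed convex hull of $B$.*

**LEMMA 2.2** (see [13, section 1]). *Let $\Sigma$ be a weak\* compact subset of a dual Banach space. Every regular Borel probability measure on $\Sigma$ has a barycenter, and these barycenters form the weak\* closed convex hull of $\Sigma$.*

## 3. Complete classes of data.

**DEFINITION 3.1.** *A* data class *is a norm closed linear subspace $V\subseteq\ell_\infty$ with $\mathbf 1\in V$ and $SV\subseteq V$. Problem* (UP) has data in $V$ *if $f_i^x\in V$ for all $i$ and $x$. A data class $V$ is said to be*

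- $\mathbb L$-complete *if every weakly efficient solution of every convex problem with data in $V$ minimizes a Banach–Mazur scalarization;*
- $\ell_1$-complete *if every such solution minimizes a weighted sum.*

Our necessary conditions only use the following properties of a data class.

- **(T)** For every $a\in V$, the infimum of $a$ is attained or equals $\operatorname{Lim}(a)$ for some $\operatorname{Lim}\in\mathbb L$.
- **(T₀)** Every $a\in V$ attains its infimum.

Since $V=-V$, the infimum can be replaced by the supremum.

**LEMMA 3.2.** *Let $a\in\ell_\infty$ with $\inf_ka_k=0$, and consider $X=\mathbb R$ and*

$$f(x,k)=x^2+a_kx.\tag{3.1}$$

*Then $0$ is strict efficient and is the unique minmax robust solution. It minimizes a weighted sum if and only if $a_k=0$ for some $k$. It minimizes a Banach–Mazur scalarization if and only if $a_k=0$ for some $k$ or $\operatorname{Lim}(a)=0$ for some $\operatorname{Lim}\in\mathbb L$.*

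*Consequently, $\mathbb L$-complete classes satisfy* (T) *and $\ell_1$-complete classes satisfy* (T₀).

*Proof.* For $x\neq0$ we have $\sup_kf(x,k)\ge x^2>0$, whereas $f^0=0$. This gives the first assertion. A scalarization is a convex quadratic function with $\Phi'(0)=\sum_k\xi_ka_k+\alpha\operatorname{Lim}(a)$, and all terms of this sum are nonnegative. This gives the two equivalences. For the last assertion, apply them to $a-(\inf_k a_k)\mathbf 1$ with $a\in V$. ∎

*Example* 3.3. Let $a_k=1-\cos k$. As $\pi$ is irrational, $a_k>0$ for all $k$ and $\inf_k a_k=0$. The partial sums of $(\cos k)_k$ are bounded, so this sequence has the form $Sy-y$ with $y\in\ell_\infty$. Hence $\operatorname{Lim}(a)=1$ for all $\operatorname{Lim}\in\mathbb L$, and the solution $0$ of (3.1) minimizes no Banach–Mazur scalarization.

The same happens if $a_k=1$ for odd $k$ and $a_k=2^{-k}$ for even $k$, since then $\operatorname{Lim}(a)=1/2$.

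*Remark* 3.4. Example 3.3 contradicts Theorems 4.6, 4.7, 4.12, and 5.5 of [9] and the necessary condition in its Corollary 4.16. The cause is [9, Lemma 2.3(iii)]: a functional on $\ell_\infty$ that vanishes on $c_0$ need not be shift invariant. For the Pareto order, those necessary conditions hold if $\mathbb L$ is replaced by the set of all means that vanish on $c_0$. This amounts to allowing all positive multipliers.

Next, we give a sufficient condition for completeness.

**LEMMA 3.5.** *Let $V$ be a data class. Suppose that every mean agrees on $V$ with a functional $u\mapsto\sum_k\xi_ku_k+\alpha\operatorname{Lim}(u)$, where $0\le\xi\in\ell_1$, $\alpha\ge0$, and $\operatorname{Lim}\in\mathbb L$. Then $V$ is $\mathbb L$-complete. If one can always take $\alpha=0$, then $V$ is $\ell_1$-complete.*

*Proof.* Let $x_0$ be weakly efficient. The convex set $\{f^x:x\in X\}+P$ does not meet the open convex set $f^{x_0}-\operatorname{int}P$. By separation, there are positive functionals $\lambda^1,\dots,\lambda^m$ on $\ell_\infty$, not all zero, such that $x_0$ minimizes $\sum_i\lambda^i(f_i^x)$. Each $\lambda^i$ is a nonnegative multiple of a mean, so it can be replaced by a functional of the stated form. The new functionals are not all zero, because $\mathbf 1\in V$. ∎

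**PROPOSITION 3.6.** *Each class $\Pi_{q,p}$ is $\ell_1$-complete, and $\mathrm{SV}$ is $\mathbb L$-complete.*

*Proof.* Let $\lambda$ be a mean. The elements of $\Pi_{q,p}$ are constant on each set of a fixed finite partition of $\mathbb N$. Thus $\lambda$ agrees on $\Pi_{q,p}$ with a finite convex combination of coordinates.

For $\mathrm{SV}$, let $\xi_k$ be the value of $\lambda$ at the $k$th unit vector. Then $0\le\xi\in\ell_1$, and $\lambda_\infty:=\lambda-\xi$ is positive and vanishes on $c_0$. Put $\alpha=\lambda_\infty(\mathbf 1)$. If $\alpha=0$, then $\lambda=\xi$. Otherwise, any weak\* cluster point of the means $(\alpha N)^{-1}\sum_{n=0}^{N-1}\lambda_\infty\circ S^n$ is a Banach–Mazur limit that agrees with $\lambda_\infty/\alpha$ on $\mathrm{SV}$. Lemma 3.5 finishes the proof. ∎

## 4. The structure of complete classes.

In this section, we show that the two examples in Proposition 3.6 are the only possible ones up to negligible errors, and that these errors can really occur.

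### 4.1. Necessary conditions.

For $u\in\ell_\infty$, let $K(u)$ be the weak\* closed convex hull of $\{S^nu:n\ge0\}$. With the weak\* topology, it is a compact metrizable space, and $S$ maps it continuously into itself.

**LEMMA 4.1.** *Let $V$ be a data class satisfying* (T)*, and let $u\in V$. Then $K(u)$ is the norm closed convex hull of*

$$B=\{S^nu:n\ge0\}\cup\{\operatorname{Lim}(u)\mathbf 1:\operatorname{Lim}\in\mathbb L\}.$$

*In particular, $K(u)$ is norm separable and contained in $V$. Under* (T₀)*, the second set in this union can be omitted.*

*Proof.* Given $\eta\in\ell_1$, put $a=\sum_j\eta_jS^{j-1}u\in V$. Then

$$a_k=\langle\eta,S^{k-1}u\rangle,\qquad \operatorname{Lim}(a)=\langle\eta,\operatorname{Lim}(u)\mathbf 1\rangle,\qquad \sup_ka_k=\max_{y\in K(u)}\langle\eta,y\rangle.$$

Since $\operatorname{Lim}(a)\le\sup_k a_k$ for every $\eta$, separation gives $B\subseteq K(u)$. By (T), the maximum above is attained in $B$. Under (T₀), it is attained at some $S^nu$. As $B$ is norm separable, Theorem 2.1 applies. ∎

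**LEMMA 4.2.** *Let $V$ be a data class satisfying* (T)*. There exists $p\in\mathbb N$ such that, for every $u\in V$, every $S$-invariant Borel probability measure on $K(u)$ is carried by the $p$-periodic sequences.*

*Proof.* Given $u\in V$ and such a measure $\mu$, define its *variogram* $d$ by

$$d_k:=\int(y_{n+k}-y_n)^2\,d\mu(y),\qquad k\in\mathbb N.$$

By invariance, $d_k$ does not depend on $n\in\mathbb N$. We claim that

$$d\in V,\qquad \inf_kd_k=0,\qquad d_1\le2(d_k+d_{k+1})\ \text{ for all }k.\tag{4.1}$$

Put $b_k=\int y_1y_k\,d\mu(y)$. Splitting $y_1$ into its positive and negative parts, we see that $b$ is a linear combination of barycenters of probability measures on $K(u)$. By Lemmas 2.2 and 4.1, $b\in V$. Hence $d=2b_1\mathbf 1-2Sb\in V$.

Let $\varepsilon>0$. By norm separability, countably many closed balls of radius $\varepsilon$ cover $K(u)$. These balls are weak\* closed. Finitely many of them, with centers $y^1,\dots,y^r$, cover a set of measure at least $1-\varepsilon^2$. The vectors $(y_n^1,\dots,y_n^r)$ form a bounded sequence in $\mathbb R^r$, so there are $n<n'$ with $|y^i_n-y^i_{n'}|\le\varepsilon$ for all $i$. Then

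$$d_{n'-n}\le9\varepsilon^2+4\|u\|_\infty^2\varepsilon^2,$$

and so $\inf_k d_k=0$. The triangle inequality in $L^2(\mu)$ gives $\sqrt{d_1}\le\sqrt{d_k}+\sqrt{d_{k+1}}$, and (4.1) is proved.

Any sequence $d$ satisfying (4.1) has a zero term. Indeed, by (T) the only other possibility is $\operatorname{Lim}(d)=0$ for some $\operatorname{Lim}\in\mathbb L$, and then $d_1\le4\operatorname{Lim}(d)=0$. Thus every variogram vanishes at some index. By the triangle inequality, it vanishes at all multiples of that index.

Suppose that for each $p$ there is a variogram $d^p$, associated with some element of $V$, such that $d^p_p>0$. The sequence $d=\sum_p2^{-p}d^p/\|d^p\|_\infty$ has no zero term. However, $d_{n!}\to0$, so $d$ satisfies (4.1), which is a contradiction. Therefore all variograms vanish at a common index $p$. This means that $y_{n+p}=y_n$ for all $n$, almost everywhere with respect to each of the measures considered. ∎

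**THEOREM 4.3.** *Let $V$ be a data class that is $\mathbb L$-complete or, more generally, satisfies* (T)*. Then at least one of the following holds:*

(a) *$Su-u$ is negligible for every $u\in V$.*

(b) *There exists $p\in\mathbb N$ such that every $u\in V$ is the sum of a $p$-periodic sequence and a negligible sequence.*

*If $V$ is $\ell_1$-complete or, more generally, satisfies* (T₀)*, then* (b) *holds.*

*Proof.* Take $p$ from Lemma 4.2 and fix $u\in V$. Let $\Omega$ be the weak\* closure of $\{S^{pn}u:n\ge0\}$, and let $Y$ be the compact set of its $p$-periodic elements.

If $\mu$ is an $S^p$-invariant probability measure on $\Omega$, the average of its images under $S^0,\dots,S^{p-1}$ is $S$-invariant and dominates $\mu/p$. By Lemma 4.2, $\mu(Y)=1$. It follows that every continuous $g:\Omega\to[0,\infty)$ that vanishes on $Y$ satisfies

$$\lim_{L\to\infty}\ \sup_{n_0\ge0}\frac1L\sum_{n=n_0}^{n_0+L-1}g(S^{pn}u)=0.\tag{4.2}$$

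Otherwise, a weak limit of the corresponding empirical measures would be $S^p$-invariant and would give $g$ a positive integral. In particular, $Y\ne\emptyset$.

If all elements of $Y$ are constant, then (4.2) with $g(y)=\sum_{r=1}^p|y_{r+1}-y_r|$ shows that $Su-u$ is negligible. If $Y=\{v\}$, then (4.2) with $g(y)=\sum_{r=1}^p|y_r-v_r|$ shows that $u-v$ is negligible. We claim that one of these cases occurs, and that the second occurs under (T₀).

For a $p$-periodic $y$, let $\bar y$ be its average and put $|y|_\circ=(\sum_{r=1}^p(y_r-\bar y)^2)^{1/2}$. Choose $v\in Y$ maximizing $|\cdot|_\circ$. By Lemma 4.1, for each $l\in\mathbb N$ there are finitely many weights $\xi^l_n\ge0$, with sum $s_l\le1$, and a number $\gamma_l$ with $|\gamma_l|\le\|u\|_\infty$ such that

$$\Big\|v-\sum_n\xi_n^lS^nu-(1-s_l)\gamma_l\mathbf 1\Big\|_\infty\le\frac1l.$$

Under (T₀), we can take $s_l=1$. Since $S^pv=v$, we may apply powers of $S^p$ and take pointwise limits. So the same inequality holds with any $y\in Y$ in place of $u$. Now group the weights by the residue of $n$ modulo $p$, and pass to a subsequence along which the $p$ grouped weights and $\gamma_l$ converge. We obtain $\theta_0,\dots,\theta_{p-1}\ge0$, with sum $s\le1$, and $\gamma\in\mathbb R$ such that

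$$v=\sum_{r=0}^{p-1}\theta_rS^ry+(1-s)\gamma\mathbf 1\qquad\text{for all }y\in Y.\tag{4.3}$$

If $Y$ has a nonconstant element, then $0<|v|_\circ\le s|v|_\circ$, and so $s=1$. Under (T₀) we also have $s=1$. In both cases, (4.3) gives $\bar y=\bar v$. Thus $v-\bar v\mathbf 1$ is a convex combination of the vectors $S^ry-\bar v\mathbf 1$, whose Euclidean norms over a period do not exceed its own. By strict convexity, $S^ry=v$ whenever $\theta_r>0$. As $S^r$ is injective on $p$-periodic sequences, $Y$ is a singleton. The claim is proved.

Finally, the elements of $V$ with the property in (a) form a linear subspace, and so do those with the property in (b) for our $p$. Their union is $V$, so one of them equals $V$. ∎

*Remark* 4.4. (i) Both alternatives are needed, as $\Pi_{0,2}$ and $\mathrm{SV}$ show. The latter contains $(\sin\sqrt k)_k$, which has no decomposition as in (b).

(ii) The conclusion is not sufficient for completeness. The data class generated by the second sequence of Example 3.3 satisfies (b) but not (T).

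(iii) Closedness cannot be dropped, since the shift-invariant space of all finitely valued sequences satisfies (T₀).

For classes that are stable under taking the worse of two values, completeness can be characterized.

**THEOREM 4.5.** *Let $V$ be a data class closed under pointwise maxima. The following assertions are equivalent:*

(i) *$V$ is $\mathbb L$-complete.*

(ii) *$V$ satisfies* (T).

(iii) *$V\subseteq\mathrm{SV}$, or $V\subseteq\Pi_{q,p}$ for some $q$ and $p$.*

*Proof.* By Lemma 3.2 and Proposition 3.6, it remains to deduce (iii) from (ii). Let $u\in V\setminus\mathrm{SV}$, and let $\Omega$ be the compact set of pointwise cluster points of $(S^nu)_n$. Put $\varrho(y,y')=\sum_j2^{-j}|y_j-y_j'|$. For $y\in\Omega$, the sequence

$$a=\sum_j2^{-j}|S^{j-1}u-y_j\mathbf 1|$$

belongs to $V$ and satisfies $a_k=\varrho(S^{k-1}u,y)$. Hence $\inf_k a_k=0$ and $\varrho(y,Sy)\le a_{k+1}+2a_k$ for all $k$. By (T), either $y$ is a shift of $u$ or $y$ is constant.

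The nonconstant elements of $\Omega$ therefore form a countable relatively open set. It is nonempty because $u\notin\mathrm{SV}$. By Baire's theorem, it contains a point $S^qu$ isolated in $\Omega$. This point is a cluster point of $(S^nu)_{n>q}$, and that sequence lies in $\Omega$ since $S\Omega\subseteq\Omega$. So $S^{q+p}u=S^qu$ for some $p\ge1$.

Thus the Banach space $V$ is covered by the countably many closed subspaces $\mathrm{SV}$ and $\Pi_{q,p}$. By Baire's theorem again, it is contained in one of them. ∎

### 4.2. Sharpness and existence of aperiodic complete classes.

In view of Theorem 4.5, one might expect the negligible sequences in Theorem 4.3 to tend to zero, or at least to be large only on very sparse sets. The next result shows that neither is true.

**THEOREM 4.6.** *Let $(\omega_L)$ be any sequence of positive numbers tending to zero. There exist an $\ell_1$-complete data class $V$ and $a\in V$ such that, for every $p\in\mathbb N$,*

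$$\limsup_{L\to\infty}\frac{\#\{k\le L:|a_{k+p}-a_k|\ge1/16\}}{L\,\omega_L}=\infty.\tag{4.4}$$

The sequence $a$ will consist of the real parts of the Fourier coefficients of a measure on the unit circle $\mathbb T$. Functions on $\mathbb T$ are identified with densities with respect to normalized arc length $dz$. For a complex measure $\sigma$, we write

$$\hat\sigma(k)=\int z^k\,d\sigma\quad(k\in\mathbb Z),\qquad\|\sigma\|_*=\sup_{k\in\mathbb Z}|\hat\sigma(k)|.$$

Let $A(\mathbb T)$ be the Banach algebra of functions $h=\sum_lh_lz^l$ with $\|h\|_A=\sum_l|h_l|<\infty$. Clearly, $\|h\sigma\|_*\le\|h\|_A\|\sigma\|_*$.

Put $N_1=1$ and $G_0=0$. Given $N_j$, choose an even integer $H_j\ge2j$ such that

$$\omega_{L_j}\le\frac1{jN_j},\qquad\text{where }L_j:=H_jN_j/2,\tag{4.5}$$

and put $G_j=G_{j-1}+H_jN_j$ and $N_{j+1}=4jG_j$. Define

$$\nu_j(z)=\frac12+\frac12\sum_{|l|<H_j}\Big(1-\frac{|l|}{H_j}\Big)z^l.$$

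The sum is a Fejér kernel, so $\nu_j$ is a probability density. Moreover, $0\le\hat\nu_j(l)\le1/2$ for $l\neq0$, and $\nu_j$ converges weakly to $\nu:=\frac12dz+\frac12\delta_1$.

Let $\Lambda_j$ be the set of finite sums $\sum_{i\ge j}l_iN_i$ with integer *digits* $|l_i|<H_i$. If the digits of two such sums last differ at position $i$, the sums differ by at least $N_i-2G_{i-1}\ge N_j/2$. Hence the partial products of

$$\rho^j:=\prod_{i\ge j}\nu_i(z^{N_i})$$

converge weakly to a probability measure. Its coefficient at $\sum l_iN_i\in\Lambda_j$ is $\prod_i\hat\nu_i(l_i)$, and its coefficients vanish outside $\Lambda_j$. We put $\rho=\rho^1$. Then $0\le\hat\rho(k)\le1/2$ for $k\ne0$, and $\rho=R_j\rho^j$, where $R_j=\prod_{i<j}\nu_i(z^{N_i})$ has degree at most $G_{j-1}$.

Let $g$ be a trigonometric polynomial of degree less than $N_j/4$. By the separation of $\Lambda_j$, the coefficient of $g\rho^j$ at $k+l$ is $\widehat{\rho^j}(k)\hat g(l)$ for $k\in\Lambda_j$ and $|l|<N_j/4$, and all other coefficients vanish. Therefore

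$$\|g\rho^j\|_*=\|g\|_*.\tag{4.6}$$

Taking $g=R_j$, we also obtain

$$\hat\rho(k+l)=\hat\rho(k)\hat\rho(l)\qquad(j\ge3,\ k\in\Lambda_j,\ |l|<N_j/4).\tag{4.7}$$

Let $\mathcal M$ be the space of complex measures that are $\|\cdot\|_*$-limits of measures $g\rho$, where $g$ is a trigonometric polynomial. We endow it with $\|\cdot\|_*$. It is stable under multiplication by $A(\mathbb T)$.

Three lemmas are needed. The first is an analogue of part of [2, Theorem 3.4].

**LEMMA 4.7.** *Every sequence of integers tending to $+\infty$ has a subsequence $(k_i)$ for which there exist $c\in[0,1/2]$ and $n\in\mathbb Z$ with*

$$\hat\sigma(k_i)\to c\,\hat\sigma(n)\qquad\text{for all }\sigma\in\mathcal M.$$

*Proof.* By linearity and density, it suffices to obtain $\hat\rho(k_i+l)\to c\hat\rho(n+l)$ for all $l\in\mathbb Z$. If $\hat\rho(k_i+l)\to0$ for every $l$, take $c=0$.

Otherwise, along a subsequence, $\hat\rho(k_i+l_0)\ge\delta$ for some $l_0$ and $\delta>0$. Then $k_i+l_0\in\Lambda_1$ has at most $\log_2(1/\delta)$ nonzero digits. By a diagonal argument, we may assume that each digit is eventually constant in $i$. Only finitely many limit digits are nonzero, so they define an integer $n'$. For each fixed $j$, the integer $k_i'=k_i+l_0-n'$ belongs to $\Lambda_j\setminus\{0\}$ for large $i$. We may also assume that $\hat\rho(k_i')\to c\in[0,1/2]$. The result follows from (4.7) with $n=n'-l_0$. ∎

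**LEMMA 4.8.** *Let $h\in A(\mathbb T)$, $\sigma,\tau\in\mathcal M$, and $\varepsilon>0$. Put $\chi=\int h\,d\nu$ and $\delta=\max_{\mathbb T}|h-\chi|$. For all large $j$,*

$$\|h(z^{N_j})\sigma-\chi\tau\|_*\le\max\Big\{|\chi|\,\|\sigma-\tau\|_*,\ \tfrac12|\chi|\,\|\sigma-\tau\|_*+\delta\|\sigma\|_*\Big\}+\varepsilon.$$

*The threshold for $j$ can be chosen uniformly for $(h,\sigma,\tau)$ in a compact subset of $A(\mathbb T)\times\mathcal M\times\mathcal M$.*

*Proof.* Both sides are Lipschitz in $(h,\sigma,\tau)$ on bounded sets, with constants independent of $j$. So it suffices to treat a fixed triple in which $\sigma=q\rho$, $\tau=q'\rho$, and $h,q,q'$ are trigonometric polynomials of degree at most $d$.

Write $h\nu_j=\sum_l\alpha_lz^l$ and $\nu_j=\sum_l\beta_lz^l$. Then

$$h(z^{N_j})\sigma-\chi\tau=g\rho^{j+1},\qquad g=\sum_lz^{lN_j}g_l,\qquad g_l=(\alpha_lq-\chi\beta_lq')R_j.$$

For large $j$, we have $\deg g\le(2d+1)G_j<N_{j+1}/4$ and $\deg g_l\le d+G_{j-1}<N_j/4$. In particular, the summands of $g$ have disjoint sets of frequencies. Applying (4.6) twice, we get

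$$\|g\rho^{j+1}\|_*=\max_l\|g_l\|_*=\max_l\|g_l\rho^j\|_*=\max_l\|\chi\beta_l(\sigma-\tau)+(\alpha_l-\chi\beta_l)\sigma\|_*.$$

For $l=0$, we have $\beta_0=1$ and $\alpha_0\to\chi$ as $j\to\infty$. For $l\ne0$, we have $0\le\beta_l\le1/2$ and $|\alpha_l-\chi\beta_l|=|\int z^{-l}(h-\chi)\nu_j\,dz|\le\delta$. The result follows. ∎

The next lemma is the main step. It imposes an exact linear relation on the Fourier coefficients of a measure while changing them uniformly little.

**LEMMA 4.9.** *Let $\sigma\in\mathcal M$ be a probability measure, $n\in\mathbb N$, and $\varepsilon>0$. There exist a probability measure $\sigma'\in\mathcal M$ and a series $Q=\sum_s\eta_sz^{M_s}$, with $\eta_s>0$, $\sum_s\eta_s=1$, and integers $M_s>n$, such that*

$$\|\sigma'-\sigma\|_*\le\varepsilon,\qquad\operatorname{supp}\sigma'\subseteq\operatorname{supp}\sigma\cap\{Q=1/2\}.$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$. For $w\in\mathbb C$, put

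$$h_w(z)=\exp\big(\mathrm i\langle w,z-\tfrac12\rangle\big),\qquad\chi(w)=\int h_w\,d\nu.$$

The map $w\mapsto h_w$ is continuous into $A(\mathbb T)$, and $\max_{\mathbb T}|h_w-\chi(w)|\le2|w|$. Since $\int z\,d\nu=1/2$, we have

$$\chi(w)=1-\tfrac12\Gamma(w)+O(|w|^3),\tag{4.8}$$

where $\Gamma(w)=\int\langle w,z-\frac12\rangle^2d\nu$ is a positive definite quadratic form. Fix $r,\kappa>0$ such that

$$4|w|\le|\chi(w)|\le e^{-\kappa|w|^2}\qquad\text{for }|w|\le r.\tag{4.9}$$

*Step 1: choice of $Q$.* Let $J\in\mathbb N$ be a parameter, which will be taken large. For $s\ge J$, put

$$\eta_s=\frac J{s(s+1)},\qquad T_s=\frac r{\eta_s}.$$

Then $\sum_s\eta_s=1$, $\eta_s\le1/J$, and $T_s$ increases to infinity. Choose $\varepsilon_s>0$ so small that $E(t):=\sum_{s:\,|t|\le T_s}\varepsilon_s$ satisfies $\int_{\mathbb C}E\,dt\le1$.

Starting from $\sigma_{J-1}(t)=\sigma$ and $\varphi_{J-1}(t)=1$, we choose the exponents $M_s$ recursively and define, for $t\in\mathbb C$,

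$$\sigma_s(t)=h_{\eta_st}(z^{M_s})\,\sigma_{s-1}(t),\qquad\varphi_s(t)=\chi(\eta_st)\,\varphi_{s-1}(t).$$

Put $\Delta_s(t)=\|\sigma_s(t)-\varphi_s(t)\sigma\|_*$. Whatever the exponents are, $\sigma_s(t)$ has total variation $1$, so $\|\sigma_s(t)\|_*\le1$.

The map $t\mapsto\sigma_{s-1}(t)\in\mathcal M$ is continuous. Hence Lemma 4.8 applies uniformly for $|t|\le T_s$ to $h_{\eta_st}$ and $\sigma_{s-1}(t)$, both with $\tau=0$ and with $\tau=\varphi_{s-1}(t)\sigma$. Using (4.9), we can choose $M_s>n$ among the $N_j$ so that, for $|t|\le T_s$,

$$\|\sigma_s(t)\|_*\le|\chi(\eta_st)|\,\|\sigma_{s-1}(t)\|_*+\varepsilon_s,\tag{4.10}$$

$$\Delta_s(t)\le\max\big\{\Delta_{s-1}(t),\ \tfrac12\Delta_{s-1}(t)+2|t|/J\big\}+\varepsilon_s.\tag{4.11}$$

This defines $Q$. As $s\to\infty$, $\sigma_s(t)$ converges in total variation to $\sigma_\infty(t):=e^{\mathrm i\langle t,Q-1/2\rangle}\sigma$, and $\varphi_s(t)$ converges to $\varphi(t):=\prod_s\chi(\eta_st)$.

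*Step 2: estimates.* Let $\psi(t)=\prod_{s:\,|t|\le T_s}|\chi(\eta_st)|$. Clearly, $|\varphi(t)|\le\psi(t)$. Iterating (4.10) from the first $s$ with $|t|\le T_s$ gives

$$\|\sigma_\infty(t)\|_*\le\psi(t)+E(t)\qquad\text{for all }t.\tag{4.12}$$

If $|t|\le T_J$, induction in (4.11) gives $\Delta_s(t)\le4|t|/J+\varepsilon_J+\dots+\varepsilon_s$. Hence

$$\|\sigma_\infty(t)-\varphi(t)\sigma\|_*\le4|t|/J+E(t)\qquad\text{for }|t|\le rJ.\tag{4.13}$$

Write $t=\sqrt J\,v$, and let $s_0=\lceil J\max\{1,\sqrt{|v|/r}\}\rceil$. For $s\ge s_0$, we have $\eta_s|t|\le J^{3/2}|v|/s_0^2\le r$. Also, $\sum_{s=s_0}^{2s_0-1}\eta_s^2\ge J^2/(16s_0^3)$. By (4.9),

$$\psi(\sqrt Jv)\le\exp\Big(-\frac{\kappa J^3|v|^2}{16s_0^3}\Big)\le\exp\Big(-\frac\kappa{128}\min\{|v|^2,\ r^{3/2}|v|^{1/2}\}\Big).\tag{4.14}$$

The last function is integrable on $\mathbb C$ and independent of $J$.

Now let $J\to\infty$. We have $J\sum_s\eta_s^2\to1/3$ and $J^{3/2}\sum_s\eta_s^3\to0$. By (4.8), $\varphi(\sqrt Jv)\to e^{-\Gamma(v)/6}$ for each $v$. Dominated convergence, together with (4.12)–(4.14) and $J^{-1}\int E\,dt\to0$, yields

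$$\frac1J\int_{\mathbb C}\varphi(t)\,dt\to Z:=\int_{\mathbb C}e^{-\Gamma(v)/6}dv>0,\qquad\frac1J\int_{\mathbb C}\|\sigma_\infty(t)-\varphi(t)\sigma\|_*\,dt\to0.\tag{4.15}$$

*Step 3: definition of $\sigma'$.* For fixed $J$ and $b>0$, consider

$$\tau_b:=\frac1J\int_{\mathbb C}e^{-b|t|^2}\sigma_\infty(t)\,dt=\frac\pi{Jb}\exp\Big(-\frac{|Q-1/2|^2}{4b}\Big)\sigma.$$

This is a positive measure. It lies in $\mathcal M$, because its density with respect to $\sigma$ belongs to $A(\mathbb T)$. By (4.12) and (4.14), $\|\sigma_\infty(t)\|_*$ is integrable. So the coefficients of $\tau_b$ converge uniformly as $b\downarrow0$. It follows that $\tau_b$ converges, weakly and in $\|\cdot\|_*$, to a positive measure $\tau_0\in\mathcal M$ with

$$\hat\tau_0(k)=\frac1J\int_{\mathbb C}\widehat{\sigma_\infty(t)}(k)\,dt.$$

The densities of $\tau_b$ tend to zero uniformly on compact sets disjoint from $\{Q=1/2\}$. Thus $\tau_0$ is supported in $\operatorname{supp}\sigma\cap\{Q=1/2\}$. By (4.15), $\|\tau_0-Z\sigma\|_*\to0$ as $J\to\infty$, and in particular $\hat\tau_0(0)\to Z$. For large $J$, the measure $\sigma'=\tau_0/\hat\tau_0(0)$ has the required properties. ∎

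*Proof of Theorem 4.6.* Starting from $\rho$, apply Lemma 4.9 successively for $n=1,2,\dots$, with $\varepsilon=2^{-n-5}$. Let $Q_n$ be the series obtained at step $n$. The measures have decreasing supports and converge, weakly and in $\|\cdot\|_*$, to a probability measure $\sigma\in\mathcal M$ such that

$$\|\sigma-\rho\|_*\le1/32,\qquad Q_n=1/2\ \text{ on }\operatorname{supp}\sigma\ \text{ for all }n.$$

Put $a_k=\operatorname{Re}\hat\sigma(k)$. Let $W$ be the closed real linear span in $\ell_\infty(\mathbb Z)$ of all translates of $(a_k)_{k\in\mathbb Z}$. Let $V$ be the closed linear span of $\mathbf 1$ and the restrictions to $\mathbb N$ of the elements of $W$. Then $V$ is a data class containing $a=(a_k)_{k\in\mathbb N}$.

Let us first check (4.4). Fix $p$, let $j$ be large, and let $k=lN_j$ with $1\le l\le H_j/2$. Then $\hat\rho(k)\ge1/4$, and (4.7) gives

$$\hat\rho(k)-\hat\rho(k+p)=\hat\rho(k)(1-\hat\rho(p))\ge1/8.$$

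Hence $a_k-a_{k+p}\ge1/16$. There are $L_j/N_j$ such indices $k\le L_j$, and $L_j/N_j\ge jL_j\omega_{L_j}$ by (4.5). This proves (4.4).

It remains to prove completeness. Let $e_k^*\in W^*$, $k\in\mathbb Z$, be the coordinate functionals, and put

$$\mathcal C=\Big\{\sum_{k\ge1}\xi_ke_k^*:\ \xi_k\ge0,\ \sum_{k\ge1}\xi_k=1\Big\}.$$

This set is closed under countable convex combinations. We claim that

$$c\,e_k^*\in\mathcal C\qquad\text{for all }k\in\mathbb Z\text{ and }c\in[0,1/2].\tag{4.16}$$

Given $k$, take $n>|k|$ and write $Q_n=\sum_s\eta_sz^{M_s}$. For every $l\in\mathbb Z$, we have $\int z^{k+l}(Q_n-\frac12)\,d\sigma=0$. Taking real parts, we obtain

$$\tfrac12e_k^*=\sum_s\eta_se^*_{k+M_s}\in\mathcal C.$$

Next, $Q_1(1)=1$, so $1\notin\operatorname{supp}\sigma$. For small $\theta_0>0$, the function $e^{\mathrm i\theta}\mapsto\max\{0,1-|\theta|/\theta_0\}$, $|\theta|\le\pi$, therefore vanishes on $\operatorname{supp}\sigma$. Its Fourier series $\sum_k\gamma_kz^k$ has nonnegative coefficients with sum $1$. The same argument gives $\sum_k\gamma_ke_k^*=0$ on $W$. Hence $0=\sum_k\gamma_k(\frac12e_k^*)\in\mathcal C$, and (4.16) follows by convexity.

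Let $\Sigma$ be the weak\* closure of $\{e_k^*:k\ge1\}$. It is compact and metrizable, as $W$ is separable. By Lemma 4.7, applied to the measures $z^l\sigma$, $\Sigma$ is covered by the singletons $\{e_k^*\}$, $k\ge1$, and the segments $[0,\frac12]e_n^*$, $n\in\mathbb Z$. By (4.16), these are countably many compact convex subsets of $\mathcal C$.

Now let $\lambda$ be a mean. The functional $\tilde\lambda(w)=\lambda(w|_{\mathbb N})$ satisfies $\tilde\lambda(w)\le\sup_{k\ge1}w_k$ on $W$. By separation and Lemma 2.2, it is the barycenter of a probability measure on $\Sigma$. Partition $\Sigma$ into countably many Borel sets, each contained in one of the singletons or segments above. The barycenter of each piece of positive measure lies in $\mathcal C$. Hence $\tilde\lambda\in\mathcal C$, say $\tilde\lambda=\sum_{k\ge1}\xi_ke_k^*$.

Since $\sum_k\xi_k=1=\lambda(\mathbf 1)$, we have $\lambda(u)=\sum_k\xi_ku_k$ for all $u\in V$. By Lemma 3.5, $V$ is $\ell_1$-complete. ∎

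## 5. Applications.

We now return to the two problems studied in [9, section 5].

### 5.1. Convex quadratic Pareto problems and almost periodic uncertainty.

Let (UQP) be problem (UP) with $X=\mathbb R^n$ and

$$f_i(x,k)=\tfrac12x'A_{i,k}x+b_{i,k}'x+c_{i,k},$$

where the matrices $A_{i,k}$ are symmetric and positive semidefinite. It has data in $V$ exactly when all its coefficient sequences belong to $V$. A sequence is *almost periodic* if it is a uniform limit of linear combinations of sequences $(\cos(k\theta+\phi))_k$. Such sequences model superposed seasonal effects.

**THEOREM 5.1.** *Let $V$ be a data class of almost periodic sequences. Banach–Mazur scalarizations yield all weakly efficient solutions of all problems* (UQP) *with data in $V$ if and only if the elements of $V$ have a common period.*

*Proof.* Sufficiency follows from Proposition 3.6. Conversely, the problems (3.1) are of type (UQP), so $V$ satisfies (T). In either alternative of Theorem 4.3, there is $p$ such that $S^pu-u$ is negligible for all $u\in V$. The absolute value of a nonzero almost periodic sequence exceeds half its norm on a set with bounded gaps, so such a sequence is not negligible. Therefore $S^pu=u$. ∎

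*Remark* 5.2. In contrast, a finite stationarity condition like that of [9, Theorem 5.1] holds on the aperiodic classes of Theorem 4.6. If (UQP) has data in such a class, then $x_0$ is weakly efficient if and only if

$$\sum_{i,k}\gamma_k^i(A_{i,k}x_0+b_{i,k})=0$$

for some weights $\gamma_k^i\ge0$, of which at least one and at most $n+1$ are nonzero. Indeed, $\ell_1$-completeness gives this condition with summable weights. A countable convex combination of a bounded set in $\mathbb R^n$ lies in its convex hull, so Carathéodory's theorem applies.

### 5.2. Minmax robust solutions and stationary random uncertainty.

For $u\in\ell_\infty$, let $V(u)$ be the smallest data class containing $u$. It consists of the uniform limits of the sequences $(c+\sum_{j=0}^Nc_ju_{k+j})_k$.

**THEOREM 5.3.** *Let $u=(u_k)$ be a bounded stationary ergodic real process such that $\Pr(u_{1+p}\neq u_1)>0$ for every $p\in\mathbb N$. Almost surely, there exists $a\in V(u)$ such that the unique minmax robust solution of* (3.1) *minimizes no Banach–Mazur scalarization.*

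*Proof.* By Birkhoff's ergodic theorem, almost surely

$$\frac1L\sum_{k=1}^L|u_{k+p}-u_k|\to\mathbb E|u_{1+p}-u_1|>0\qquad\text{for all }p\in\mathbb N.$$

For such a path, no sequence $S^pu-u$ is negligible. By Theorem 4.3, $V(u)$ does not satisfy (T). Take a sequence that violates (T), subtract its infimum, and apply Lemma 3.2. ∎
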